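\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Optimal Signatures for Representing and Testing Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

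\begin{document}
\maketitle

\begin{abstract}
A concept can be modeled as a manifold and stored as the null space of a moment matrix. Li, Meka, Panigrahy and Shah showed that if the manifold is generated by polynomials of degree $r$ in $k$ latent variables, then such a signature of size $r^{\tilde O(k^2)}$ tests membership, whatever the ambient dimension $d$. In this work, we find the optimal size. For almost every generator, the exponent drops from quadratic to linear in $k$ with no loss in the test: size $O_k(r^{3k/2})$ suffices when $d\ge 3k$, and size $(7r)^k$ suffices when $d\ge rk^2$. For every generator, size $O_{k,c}(r^{k+k^2/c})$ confines the errors to a set of dimension less than $k+c$, and size $O_k(r^{k(k+1)})$ removes them. We prove lower bounds for all measurable randomized feature maps. They match the worst-case bounds up to powers of $\log r$, and they match our bound for almost every generator when $d=3k,4k,\ldots$. We also settle whether the result extends to manifolds given by equations.
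\end{abstract}

\section{Introduction}

Data that belongs to a single concept often satisfies polynomial equations, and these equations can be read from the null space of a moment matrix. This is the basis of vanishing ideal methods in learning \cite{Liv13,KKT14} and of the analysis of singular moment matrices \cite{PPL21}. Li, Meka, Panigrahy and Shah \cite{LMPS23} call the null space the \emph{signature} of the concept. They propose an architecture that keeps a table of signatures at each layer, so the size of a signature governs its cost.

Their main result on size \cite[Theorem 2.3]{LMPS23} concerns the image of a polynomial map $G:\R^k\to\R^d$ of degree $r$. After a random projection, a signature of size $r^{\tilde O(k^2)}$ decides whether a given point lies on the image, with high probability. They leave open the case of manifolds given by equations. Their bound also raises a second question. The projected generator has only $r^{O(k)}$ coefficients, so is the exponent $k^2$ necessary?

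Related work bounds the rank of polynomial kernels on a variety \cite{AP21}, the covering numbers of polynomial images \cite{ZK23}, and the set of points that low-degree polynomials cannot separate from a given set \cite{NW15}. Dimension lower bounds for arbitrary features are known for sign patterns \cite{For02} and for $L^2$ approximation \cite{Hsu25}. We know of no earlier work that lowers the exponent of \cite{LMPS23} or proves a lower bound for their problem.

\subsection{Our contribution}

Call a signature \emph{exact} if every point outside the Zariski closure of the manifold is rejected with probability one. The table summarizes our results. In it, $O$ and $\tilde\Omega$ hide factors that depend on $k,c,j$, and $\tilde\Omega$ also hides a power of $\log r$.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Generators & Guarantee & Our size & Lower bound, any features\\
\midrule
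almost all, $d\ge rk^2$ & exact & $(7r)^k$ & $\frac12\binom{r+k}{k}$\\[2pt]
almost all, $d=jk$, $j\ge3$ & exact & $O(r^{k+k/(j-1)})$ & $\tilde\Omega(r^{k+k/(j-1)})$\\[2pt]
all, $d\ge k+c$ & errors in dimension $<k+c$ & $O(r^{k+k^2/c})$ & $\tilde\Omega(r^{k+k^2/c})$\\[2pt]
all, $d>k$ & exact & $\binom{r^k+k+1}{k+1}$ & $\tilde\Omega(r^{k(k+1)})$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item \textbf{Signatures with exponent linear in $k$.} One layer of random features gives an exact signature of size $O_k(r^{3k/2})$ for almost every generator once $d\ge3k$. The exponent tends to $k$ as $d$ grows (Theorem~\ref{thm:generic}). For arbitrary generators, the same features trade size against the dimension of the set of errors (Theorem~\ref{thm:tradeoff}).

\item \textbf{Optimality among all feature maps.} The lower bounds allow non-polynomial, discontinuous and randomized features, and error probability $1/2$ (Theorem~\ref{thm:lower}). The optimal worst-case size is $r^{(1+o(1))k^2}$ as $k\to\infty$, uniformly in $r\ge2$. For $r\ge5$, size $r^{\Omega(k^2)}$ is needed even for smooth embeddings (Theorem~\ref{thm:smooth}). Thus the bound of \cite{LMPS23} cannot be lowered to $r^{O(k)}$ unless some generators or some test points are excluded.

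\item \textbf{Manifolds given by equations.} For dimension $k$ and geometric degree $D$, the optimal exact size is $\binom{D+k+1}{k+1}$. If only the degree of the equations is bounded, no size independent of $d$ is possible (Theorem~\ref{thm:algebraic}).
\end{itemize}

The bounds for $d=jk$ and the lower bounds in the last three rows are the main new work. The remaining results are short applications of classical algebra. As in the main statement of \cite{LMPS23}, we work with noiseless data and exact arithmetic.

\section{Small signatures of the concepts}\label{sec:upper}

\paragraph{Notations.} Throughout, $k\ge1$, $r\ge2$ and $d>k$. Let $\G=\G(k,r,d)$ be the vector space of polynomial maps $\R^k\to\R^d$ of degree at most $r$. We call its elements \emph{generators} and write $\M_G=G(\R^k)$. Unless we say otherwise, $\M_G$ may be singular. ``Almost every $G$'' refers to Lebesgue measure on $\G$. For $\M\subseteq\R^d$, let $\cl_\ell(\M)$ be the common zero set of the polynomials of degree at most $\ell$ that vanish on $\M$. The Zariski closure is $\overline\M=\bigcap_\ell\cl_\ell(\M)$.

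\begin{definition}[Null space signature]
A \emph{feature map of size $N$} is a map $\phi:\R^d\to\R^N$ that may depend on a random seed, is jointly Borel in the seed and the input, and does not depend on the concept. The \emph{signature} $T$ of $\M$ is the orthogonal projection onto $\phi(\M)^\perp$. It \emph{accepts} $x$ if $\langle\phi(x)\phi(x)^\top,T\rangle=0$, that is, if $\phi(x)\in\spn\phi(\M)$.\footnote{For $\M=\M_G$, the set of triples (seed, $G$, $x$) that lead to acceptance is a projection of a Borel set, so it is universally measurable.} We say that $\phi$ is \emph{exact} for $\M$ if each $x\notin\overline\M$ is rejected with probability one.
\end{definition}

For a non-degenerate distribution on $\M$, the matrix $T$ projects onto the null space of $\E[\phi(X)\phi(X)^\top]$. It is therefore the signature of \cite{LMPS23}, and we count size as they do. Points of $\M$ are always accepted. Polynomial features also accept all of $\overline\M$, which is why exactness refers to the closure. The estimate of \cite{LMPS23} for far points carries over, since $\langle\phi(x)\phi(x)^\top,T\rangle\ge\sum_i\langle w_i,\phi(x)\rangle^2$ for any orthonormal vectors $w_i$ in the null space.

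All our constructions use polynomial features. If $X=G(Z)$ and $Z$ has a density, then $N$ samples almost surely determine $T$, because each sample enlarges the current span until it equals $\spn\phi(\M_G)$ (see also \cite{PPL21}).

\subsection{Warm up: a manifold of bounded geometric degree}

We say that $\M$ has \emph{type $(k,D)$} if its Zariski closure in $\C^d$ has dimension at most $k$ and the degrees of its irreducible components sum to at most $D$.

\begin{theorem}[Algebraic manifolds]\label{thm:algebraic}\leavevmode
\begin{enumerate}
\item[(a)] Let $A$ be a standard Gaussian $(k+1)\times d$ matrix, and let $\phi(x)$ list the $\binom{D+k+1}{k+1}$ monomials of degree at most $D$ in $Ax$. Then $\phi$ is exact for every set of type $(k,D)$. Every $\M_G$ has type $(k,r^k)$.
\item[(b)] If a feature map rejects each $x\notin\M$ with probability at least $1-\delta$, for every algebraic set $\M$ of type $(k,D)$, then $N\ge(1-\delta)\binom{D+k+1}{k+1}$.
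\item[(c)] If it does so for every smooth connected $k$-dimensional manifold defined by $d-k$ equations of degree at most two, then $N\ge(1-\delta)(d-k+1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:algebraic}. Part (a) is the classical method of generic projection. It removes the failure probability from the bound of \cite{LMPS23} and replaces $\tilde O(k^2)$ by $k(k+1)$. Parts (a) and (c) answer their question about manifolds given by equations: the extension holds for the geometric degree and fails for the degree of the equations.

\subsection{Reducing the signature size using random features}

For $\ell\ge1$ and independent standard Gaussian vectors $g_i\in\R^{d+1}$, define
\[
\phi_\ell(x)=\big(\langle g_i,[1;x]\rangle^\ell\big)_{i=1}^{N_\ell},\qquad N_\ell=r^k\binom{\ell+k}{k}.
\]
This is a randomly initialized feedforward layer with activation $y\mapsto y^\ell$.

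\begin{theorem}[Every generator]\label{thm:tradeoff}
Let $c\ge1$ be an integer and let $\ell=\lceil(k+c)(r^{k/c}-1)\rceil$. Then
\[
N_\ell\le\big(e(1+c/k)\big)^k\,r^{k+k^2/c}.
\]
For every $G\in\G$, there is an algebraic set of dimension less than $k+c$ such that, with features $\phi_\ell$, each point outside it is rejected with probability one.
\end{theorem}

For example, $c=k$ gives size $(2er^2)^k$, and $c=k\lceil\log_2r\rceil$ gives size $O(r\log r)^k$. The proof is in Appendix~\ref{app:tradeoff}.

\subsection{Extending to exact membership for almost every generator}

For almost every generator, the exceptional set can be shrunk to the manifold itself. In particular, this holds for any generator after an arbitrarily small Gaussian perturbation of its coefficients. The test point may depend on the perturbed generator.

\begin{theorem}[Almost every generator]\label{thm:generic}
In each of the following cases there is an $\ell$ such that, for almost every $G\in\G$, we have $\overline{\M_G}=\M_G$ and $\phi_\ell$ is exact for $\M_G$.
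\begin{enumerate}
\item[(a)] $d\ge rk^2$, with $N_\ell\le(7r)^k$.
\item[(b)] $d\ge jk$ for an integer $3\le j\le r$, with $N_\ell=O_{k,j}\big(r^{k+k/(j-1)}\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:generic}.

\textit{Proof idea.} Suppose that every polynomial of degree $r\ell$ in $z$ is a polynomial of degree $\ell$ in $G(z)$. Then equations of degree $2\ell$ cut out $\M_G$. This surjectivity is an open condition, so one example suffices. For (a), monomials in two variables work. For (b), we embed $\PP^k$ in $(\PP^k)^j$ by coordinatewise powers whose exponents grow geometrically. The image has equations of degree $O(r^{1/(j-1)})$. We push these equations to $\PP^{jk}$ by taking norms, and then apply a vanishing theorem.

Surjectivity of this kind is known for general rational space curves \cite{Hir81}, and for smooth monomial embeddings with $\ell$ linear in $r$ \cite{HH03}. Raicu, Sam, Weyman and Yang \cite{RSWY26} recently proved it with $\ell=k$ for the $rk+1$ coefficients of $(z_0+z_1y+\dots+z_ky^k)^r$. Their theorem can replace our elementary example, and it relaxes the condition in (a) to $d\ge rk$. We do not use it. Part (b) treats the case where $d$ stays fixed as $r$ grows.

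\section{Limits of signatures with arbitrary features}\label{sec:lower}

Let $\nu$ be the uniform distribution on $Q=[0,1)^d$. For a feature map $\phi$, let $\err(G)$ be the probability, over the seed and $x\sim\nu$, that the signature of $\M_G$ accepts $x$. Since $d>k$, such a point almost surely lies outside $\overline{\M_G}$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d=k+c$. Suppose that a feature map of size $N$ has $\err(G)\le1/2$ for almost every $G\in\G$. Then:
\begin{enumerate}
\item[(a)] $N=\Omega_{k,c}\big((r^k/\log r)^{1+k/c}\big)$.
\item[(b)] If $c=1$, then $N\ge r^{k^2-O(k^{3/2})}$, with an absolute implied constant.
\item[(c)] $N\ge\frac12\binom{r+k}{k}$.
\end{enumerate}
\end{theorem}

The theorem also covers any test $\langle w,\phi(x)\rangle=0$ that accepts all of $\M_G$, however $w$ is computed, since such a test accepts whatever the signature accepts.

Taking $c=(j-1)k$ shows that Theorem~\ref{thm:generic}(b) is optimal at $d=jk$, up to a power of $\log r$. For $d\ge k+c$, restrict a feature map to a coordinate subspace $\R^{k+c}$, in which any algebraic set of dimension less than $k+c$ is null. This shows that Theorem~\ref{thm:tradeoff} is optimal in the same sense. With $c=1$ and Theorem~\ref{thm:algebraic}(a), we get the following.

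\begin{corollary}
For every $d>k$, let $N^*$ be the least size of a feature map that, for every $G\in\G$, rejects each $x\notin\overline{\M_G}$ with probability at least $1/2$. Then
\[
\Omega_k\!\left(\frac{r^{k(k+1)}}{\log^{k+1}r}\right)\le N^*\le\binom{r^k+k+1}{k+1},\qquad \log_rN^*=k^2\pm O(k^{3/2}).
\]
\end{corollary}

The hard instances may intersect themselves, but this is not the cause of the quadratic exponent.

\begin{theorem}[Smooth manifolds]\label{thm:smooth}
Let $k\ge2$, $r\ge5$, $d\ge2k+1$ and $t=\lfloor(r-1)/2\rfloor$. Suppose that a feature map rejects each $x\notin\overline{\M_G}$ with probability at least $1/2$ whenever $G\in\G$ is a proper smooth embedding. Then $N\ge t^{k^2/2-O(k\log k)}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\textit{Proof idea.} A generator of degree $r$ can approximate a union of $\Omega_k(r^k)$ arbitrary $k$-flats (affine subspaces). We split most of the cube into pieces on which the features can be put in isotropic position. On each piece, a second moment estimate shows that a random flat removes a definite fraction of the remaining null space. Hence about $N^{c/d}\log N$ flats span all the features of the piece. Spanning survives small perturbations, and a random translation lets us use this even for discontinuous features. The generator then accepts most of the cube.

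The isotropic position is that of Forster \cite{For02}, and the splitting is the Forster decomposition of Diakonikolas, Kane and Tzamos \cite{DKT21}. Bounding a rank by traces after rescaling follows \cite{BDWY11}.

We leave open the logarithmic gaps, the constant in front of $k^2$ for smooth embeddings, and the exponent for almost every generator when $d$ is not among $k+1,3k,4k,\ldots$.

\appendix

\section{Small signatures of concepts}

\subsection{Proof of Theorem~\ref{thm:algebraic}}\label{app:algebraic}

We use three facts about complex affine algebraic sets, with degree summed over components \cite{Hei83}. First, $\deg(V\cap V')\le\deg V\cdot\deg V'$. Second, the closure of a linear image of $V$ has degree at most $\deg V$. Third, $V$ is the zero set of polynomials of degree at most $\deg V$.

\begin{proof}[Proof of (a)]
Let $V\subseteq\C^d$ be the closure of $\M$, and fix a real point $x\notin V$. The closure $K$ of $\{\lambda(v-x):\lambda\in\C,\ v\in V\}$ is a cone of dimension at most $k+1$. The matrices whose kernel meets $K\setminus\{0\}$ lie in a proper algebraic subset, so almost surely $A$ is not one of them. By compactness, $\|Aw\|\ge\kappa\|w\|$ on $K$ for some $\kappa>0$. Hence $Ax$ has positive distance from $A(V)$. As $A(V)$ is constructible, its Euclidean and Zariski closures agree. So some polynomial of degree at most $D$ vanishes on $A(V)$ and not at $Ax$. Its real or imaginary part gives a vector orthogonal to $\phi(\M)$ and not to $\phi(x)$.

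The closure of $\M_G$ is irreducible, of some dimension $k'\le k$. A general affine subspace of codimension $k'$ meets it in as many points as its degree, all of them in $G(\C^k)$. The preimage of this subspace has at most $r^{k'}$ components, and each maps to one point. So the degree is at most $r^k$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Suppose that $S$ is finite and that for each $a\in S$ some allowed set $\M_a$ contains $S\setminus\{a\}$ but not $a$. If the signature of $\M_a$ rejects $a$, then $\phi(a)\notin\spn\phi(S\setminus\{a\})$. For a fixed seed, the vectors $\phi(a)$ with this property are linearly independent. Taking expectations gives $N\ge(1-\delta)|S|$.

For (b), work in $\R^{k+1}\subseteq\R^d$ and put $x_0=D-\sum_{i\ge1}x_i$. Let $S$ be the set of points for which $x_0,\dots,x_{k+1}$ are non-negative integers. Let $\M_a$ be the union of the $D$ hyperplanes $x_i=h$, for $0\le i\le k+1$ and integers $0\le h<a_i$. It misses $a$. It contains every other $b\in S$, because some $b_i<a_i$.

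For (c), put $n=d-k$ and $S=\{(a,a^2,\dots,a^n,0,\dots,0):a=0,\dots,n\}$. Let $L_a$ be the polynomial of degree $n$ that equals $1$ at $a$ and $0$ at the other integers in $[0,n]$. Take $\M_a=\{(y,y^2,\dots,y^n,L_a(y)):y\in\R\}\times\R^{k-1}$. It is defined by $x_{i+1}=x_1x_i$ for $1\le i<n$ and one linear equation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

\begin{lemma}\label{lem:sketch}
For every $G\in\G$, the features $\phi_\ell$ reject each $x\notin\cl_\ell(\M_G)$ with probability one.
\end{lemma}

\begin{proof}
Let $\Phi(x)=[1;x]^{\otimes\ell}$ and $W=\spn\Phi(\M_G)$, so that $\Phi(x)\notin W$. The entries of $\Phi(G(z))$ have degree at most $r\ell$. Therefore $\dim W\le\binom{r\ell+k}{k}<N_\ell$. A nonzero symmetric tensor $S$ defines a nonzero polynomial $g\mapsto\langle g^{\otimes\ell},S\rangle$. Hence each functional $\langle g_i^{\otimes\ell},\cdot\rangle$ almost surely lowers the dimension of the common kernel of the earlier ones on $W+\R\Phi(x)$, until that kernel is zero. So the $N_\ell$ functionals are jointly injective on this space, and $\phi_\ell(x)\notin\spn\phi_\ell(\M_G)$.
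\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
By the choice of $\ell$,
\[
\binom{\ell+k+c}{k+c}\ge\binom{\ell+k}{k}\Big(1+\frac{\ell}{k+c}\Big)^c\ge N_\ell>\binom{r\ell+k}{k}.
\]
So any $k+c$ coordinates of $G$ satisfy a nonzero polynomial relation of degree at most $\ell$. This relation also holds on $\cl_\ell(\M_G)$. The dimension of an algebraic set is the largest number of coordinates that are algebraically independent on it \cite[Chapter 9]{CLO}. Thus $\dim\cl_\ell(\M_G)<k+c$, and Lemma~\ref{lem:sketch} applies. The size bound follows from $\binom{\ell+k}{k}\le(e(\ell+k)/k)^k$ and $\ell+k\le(k+c)r^{k/c}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Call $G$ \emph{$\ell$-full} if every polynomial in $z$ of degree at most $r\ell$ equals $F\circ G$ for some $F$ of degree at most $\ell$. This says that some maximal minor of the linear map $F\mapsto F\circ G$ is nonzero, and these minors are polynomials in the coefficients of $G$. So if one complex generator is $\ell$-full, then almost every real generator is. Adding coordinates preserves the property.

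\begin{lemma}\label{lem:full}
If $G$ is $\ell$-full, then $\cl_{2\ell}(\M_G)=\M_G$.
\end{lemma}

\begin{proof}
Let $x\in\cl_{2\ell}(\M_G)$. Then $\Lambda(F\circ G)=F(x)$, for $\deg F\le2\ell$, is a well-defined linear functional with $\Lambda(1)=1$. By fullness, $\Lambda(pp')=\Lambda(p)\Lambda(p')$ whenever $p$ and $p'$ have degree at most $r\ell$. Put $\zeta_i=\Lambda(z_i)$. Induction on the degree of a monomial gives $\Lambda(p)=p(\zeta)$ for $\deg p\le r$. Hence $x_i=\Lambda(G_i)=G_i(\zeta)$ for all $i$.
\end{proof}

By Lemmas~\ref{lem:sketch} and~\ref{lem:full}, one $\ell$-full generator makes $\phi_{2\ell}$ exact for almost every generator. To find one, we homogenize with a variable $z_0$.

\begin{proof}[Proof of (a)]
We claim that a monomial of degree $rv$ in $v+1$ variables is a product of $v$ monomials of degree $r$, each in at most two variables. The argument is that of the alias method \cite{Wal77}. The case $v=1$ is trivial. Otherwise, order the exponents as $a_0\le\dots\le a_v$. Then $a_0<r$, and $rv\le a_0+va_v$ gives $a_0+a_v\ge r$. Remove the factor $z_0^{a_0}z_v^{r-a_0}$ and use induction.

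Apart from $z_0^r$, there are $k+(r-1)\binom{k+1}{2}\le rk^2$ such monomials in $z_0,\dots,z_k$. Setting $z_0=1$ gives a $k$-full generator. Finally, $N_{2k}=r^k\binom{3k}{k}\le(27r/4)^k$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $n=jk$, and let implied constants depend on $n$. We construct a complex $\ell$-full generator with $n$ coordinates and $\ell=O(r^{1/(j-1)})$. Then $N_{2\ell}=O(r^{k+k/(j-1)})$, as required.

\emph{Step 1: an embedding with equations of low degree.} Let $q=\lfloor(r/j)^{1/(j-1)}\rfloor\ge1$. Put $r_i=q^{i-1}$ for $1\le i<j$, and $r_j=r-\sum_{i<j}r_i$. Then $1\le r_j<j(2q)^{j-1}$. So each $r_i$ with $i\ge2$ is a sum of $O(q)$ earlier terms, with repetition.

Let $X=(\PP^k)^j$ and $\OO_X(1)=\OO(1,\dots,1)$. Let $V\subset X$ be the image of $z\mapsto(z^{r_1},\dots,z^{r_j})$, where powers are taken coordinatewise. This map is an embedding because $r_1=1$, and it pulls $\OO_X(1)$ back to $\OO(r)$. For each $i\ge2$, consider the $2\times2$ minors expressing that the component $x^{(i)}$ is proportional to the corresponding coordinatewise product of $O(q)$ earlier components. By induction on $i$, their common zero set is $V$. After multiplying by monomials, we find that $V$ is the zero set of sections of $\OO_X(b)$ for some $b=O(q)$.

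\emph{Step 2: projecting to $\PP^n$.} Define $\pi:X\to\PP^n$ by the section $\prod_ix^{(i)}_0$ and $n$ general sections of $\OO_X(1)$. In the Segre embedding, the center of this projection is a general subspace of codimension $n$ in a hyperplane $H_0$ that does not contain $V$. The set $X\cap H_0$ has dimension $n-1$. The secant variety of $V$ is irreducible of dimension at most $2k+1$, so it meets $H_0$ in dimension at most $2k<n$. The center misses both sets. Hence $\pi$ is finite, of degree $\Delta=n!/k!^j$, and it maps $V$ isomorphically onto $Y=\pi(V)$. The embedding $\PP^k\cong Y\subset\PP^n$ is given by $z_0^r$ and $n$ other forms of degree $r$.

For $y\notin Y$, choose a section of $\OO_X(b)=\pi^*\OO(b)$ that vanishes on $V$ and at no point of the finite set $\pi^{-1}(y)$. Its norm is a form of degree $b\Delta$ that vanishes on $Y$ and not at $y$. So $Y$ is the zero set of forms of degree $s=\max(b\Delta,k+2)$.

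\emph{Step 3: vanishing.} We adapt the blow-up argument of \cite{BEL91,CEL01} to equations that define $Y$ only as a set. Let $P$ be the blow-up of $\PP^n$ along $Y$, with exceptional divisor $E$ and hyperplane class $H$. Put $c=n-k$. By Step 2, $sH-E$ has no base points outside $E$.

Let $\mathcal N$ be the normal bundle of $Y$. The Euler sequence shows that $\mathcal N(-1)$ is globally generated, and its determinant is $\OO_Y(k+1)\otimes K_Y$. Hence
\[
\mathcal N^*(k+2)\cong\textstyle\bigwedge^{c-1}(\mathcal N(-1))\otimes K_Y^{-1}
\]
is globally generated, since $Y\cong\PP^k$. The restriction of $sH-E$ to $E$ is the tautological quotient line bundle of $\mathcal N^*(s)$, so it is globally generated too. Thus $sH-E$ has non-negative degree on every curve, that is, it is nef.

Put $\ell=cs=O(q)$. Since $K_P=-(n+1)H+(c-1)E$, we have
\[
\ell H-E=K_P+c(sH-E)+(n+1)H .
\]
The Kawamata--Viehweg theorem states that $H^i(K_P+L)=0$ for $i>0$ when $L$ is nef and big on a smooth complex projective variety $P$ \cite[\S4.3]{Laz04}. It gives $H^1(\PP^n,\mathcal I_Y(\ell))=H^1(P,\ell H-E)=0$. So the forms of degree $\ell$ on $\PP^n$ restrict onto $H^0(\PP^k,\OO(r\ell))$. Setting $z_0=1$ gives an $\ell$-full generator.
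\end{proof}

\section{Limits of signatures}\label{app:lower}

\subsection{Isotropic position}

The next lemma is known \cite{For02,BLYZ15}. We include a proof for general measures.

\begin{lemma}\label{lem:forster}
Let $\eta$ be a probability measure on the unit sphere of $\R^p$ with $\eta(U)<\dim U/p$ for every nonzero proper subspace $U$. Then some invertible matrix $A$ satisfies $\int Av(Av)^\top/\|Av\|^2\,d\eta(v)=I/p$.
\end{lemma}

\begin{proof}
The identity is the first-order condition for minimizing $f(A)=\int\log\|Av\|\,d\eta$ subject to $\det A=1$. So it suffices to rule out an unbounded minimizing sequence. Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values along such a sequence. Pass to a subsequence on which $\sigma_1\to\infty$, the right singular vectors converge to a basis, and $\log\sigma_i/\log\sigma_1\to\alpha_i\in[1-p,1]$. Then $\alpha_1=1$ and $\sum_i\alpha_i=0$. Let $i(v)$ be the index of the first nonzero coordinate of $v$ in the limit basis. By hypothesis, $\eta\{i(v)\le i\}>i/p$ for $1\le i<p$. Fatou's lemma and summation by parts give
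\[
\liminf\frac{f(A)}{\log\sigma_1}\ge\int\alpha_{i(v)}\,d\eta>\alpha_p+\sum_{i<p}(\alpha_i-\alpha_{i+1})\frac ip=0.
\]
So $f(A)\to\infty$, a contradiction.
\end{proof}

\subsection{Random sets that span the features}

Call a random probability measure $\mu$ on $Q$ \emph{$(C,\lambda)$-mixing}, where $C\ge1$, if $\E\mu=\nu$ and every bounded Borel vector-valued function $h$ satisfies
\begin{equation}\label{eq:mix}
\E\Big\|\int hh^\top d\mu\Big\|_F^2\le C\Big\|\int hh^\top d\nu\Big\|_F^2+\lambda\int\|h\|^4d\nu .
\end{equation}
A class $\mathcal C\subseteq\G$ \emph{approximates} a set $V$ if, for every finite subset of $V$ and every $\eps>0$, the image of some $G\in\mathcal C$ passes within distance $\eps$ of each point of the subset.

\begin{proposition}\label{prop:span}
Let $\mu_1,\dots,\mu_m$ be independent copies of a $(C,\lambda)$-mixing measure. Suppose that almost surely they are all concentrated on one set that $\mathcal C$ approximates, and that
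\begin{equation}\label{eq:cond}
N\Big(1-\frac1{C+4\lambda N}\Big)^m\le\frac14 .
\end{equation}
Then, for every feature map of size $N$, there is a $G\in\mathcal C$ such that $\err(G+v)>1/2$ for a set of $v$ of positive measure in the unit ball.
\end{proposition}

\begin{proof}
\emph{Step 1: a random generator that does not depend on the features.} Fix an integer $s$ and $\eps,\rho\in(0,1)$. Draw $s$ independent points from each $\mu_i$, and call all these points $X_1,\dots,X_{ms}$. Each has law $\nu$. Enumerate the tuples $(G,z_1,\dots,z_{ms})$ with $G$ in a countable dense subset of $\mathcal C$ and all $z_l$ rational. Take the first tuple with $\|G(z_l)-X_l\|<\eps$ for all $l$. Write $G^\eps$ for its generator and $X_l^\eps=G^\eps(z_l)$. Let $a$ be uniform in the unit ball and independent of everything else. Our generator is $G^\eps+\rho a$. In Steps 2--4 the seed of $\phi$ is fixed.

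\emph{Step 2: splitting the cube.} Points with $\phi(x)=0$ are always accepted. Start with $R=Q\cap\{\phi\ne0\}$. While $\nu(R)\ge1/4$, choose a nonzero subspace $U\subseteq\R^N$ of least dimension with
\[
\nu(R\cap\phi^{-1}(U))\ge\frac{\dim U}{4N},
\]
and remove the \emph{piece} $B=R\cap\phi^{-1}(U)$ from $R$. Such a $U$ exists because $\R^N$ qualifies. The process stops after at most $4N$ steps. The pieces and the zero set of $\phi$ then cover measure at least $3/4$.

Fix a piece, and put $p=\dim U$. By minimality, a nonzero proper subspace $U'\subset U$ has $\nu(B\cap\phi^{-1}(U'))<\dim U'/(4N)\le\nu(B)\dim U'/p$. So Lemma~\ref{lem:forster} gives an isomorphism $A:U\to\R^p$ with the following property. If $\psi=A\phi/\|A\phi\|$ on $B$ and $\psi=0$ elsewhere in $\R^d$, then
\[
\int\psi\psi^\top d\nu=\gamma I,\qquad \gamma=\frac{\nu(B)}p\ge\frac1{4N}.
\]

\emph{Step 3: shrinking the null space.} Let $K_0=\R^p$ and $K_i=K_{i-1}\cap\ker\int\psi\psi^\top d\mu_i$. Condition on $\mu_1,\dots,\mu_{i-1}$, and suppose that $\kappa=\dim K_{i-1}>0$. Let $h$ be the orthogonal projection of $\psi$ onto $K_{i-1}$, and let $S=\int hh^\top d\mu_i$. Then $\dim K_i=\kappa-\rank S$. Using $\E\mu_i=\nu$, \eqref{eq:mix} and $\|h\|\le1$, we get
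\[
\E\tr S=\gamma\kappa,\qquad \E\|S\|_F^2\le C\gamma^2\kappa+\lambda\gamma\kappa .
\]
Since $\tr S\le\sqrt{\rank S}\,\|S\|_F$, the Cauchy--Schwarz inequality gives
\[
\E\rank S\ge\frac{(\E\tr S)^2}{\E\|S\|_F^2}\ge\frac{\kappa}{C+4\lambda N}.
\]
Iterating and using \eqref{eq:cond} gives $\Pr[K_m\ne0]\le\E\dim K_m\le1/4$. If $K_m=0$, then $\sum_i\int\psi\psi^\top d\mu_i$ is positive definite. By the law of large numbers, the probability that the vectors $\psi(X_l)$ span $\R^p$ therefore has limit inferior at least $3/4$ as $s\to\infty$.

\emph{Step 4: passing to the generator.} As $\psi\in L^1(\R^d)$, the quantity $\omega(\delta)=\sup_{\|v\|\le\delta}\|\psi(\cdot+v)-\psi\|_{L^1}$ tends to $0$ with $\delta$. Let $V_\rho$ be the volume of a ball of radius $\rho$. Then
\[
\E\|\psi(X_l^\eps+\rho a)-\psi(X_l+\rho a)\|\le\frac{\omega(\eps)}{V_\rho},\qquad
\E\|\psi(X_l+\rho a)-\psi(X_l)\|\le\omega(\rho).
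\]
The first bound comes from integrating over $a$, and the second from integrating over $X_l$. Spanning is an open condition on a finite tuple of vectors. Hence
\[
\liminf_{s\to\infty}\ \liminf_{\rho\to0}\ \liminf_{\eps\to0}\ \Pr\big[\text{the vectors }\psi(X_l^\eps+\rho a)\text{ span }\R^p\big]\ge\frac34 .
\]
When they span, the features of the image of $G^\eps+\rho a$ span a space that contains $U$, so all of $B$ is accepted. Summing over the pieces, the expected $\nu$-measure of the accepted set has iterated limit inferior at least $9/16$.

\emph{Step 5: averaging over the seed.} The last statement holds for every seed. Take the limits along sequences and apply Fatou's lemma three times. This gives $s,\rho,\eps$ with $\E\err(G^\eps+\rho a)>1/2$. Since $G^\eps$ takes countably many values and is independent of $a$, the proposition follows.
\end{proof}

\subsection{Generators that approximate unions of flats}

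For $G_0,F\in\G$, put $G_\eps=G_0+F/\eps$. If $F(\sigma)=0$, then $G_\eps(\sigma+\eps y)\to G_0(\sigma)+DF(\sigma)y$ as $\eps\to0$. So the maps $G_\eps$ approximate
\begin{equation}\label{eq:limit}
\bigcup_{\sigma:F(\sigma)=0}\big(G_0(\sigma)+\im DF(\sigma)\big).
\end{equation}

\begin{lemma}\label{lem:flats}
Let $t=\lfloor(r-1)/2\rfloor$. Then $\G$ approximates every union of at most $\binom{t+k}{k}$ flats of dimension $k$.
\end{lemma}

\begin{proof}
Index the flats $y\mapsto b_\sigma+A_\sigma y$ by the points $\sigma\in\Z_{\ge0}^k$ with coordinate sum at most $t$. These points have Lagrange interpolation polynomials $L_\sigma$ of degree at most $t$. Take $G_0=\sum_\sigma L_\sigma b_\sigma$ and $F(z)=\sum_\sigma L_\sigma(z)^2A_\sigma(z-\sigma)$. Both have degree at most $r$. We have $G_0(\sigma)=b_\sigma$, $F(\sigma)=0$ and $DF(\sigma)=A_\sigma$, so \eqref{eq:limit} contains all the flats.
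\end{proof}

For small $r$ we need more flats than this. We can get them if they come in parallel families.

\begin{lemma}\label{lem:parallel}
Let $d=k+1$, let $m\le d$ be odd, and let $J=r^{d-m}$. For any nonzero $u_1,\dots,u_m\in\R^d$ and any $b_1,\dots,b_m\in\R$, the class $\G$ approximates
\[
\bigcup_{i=1}^m\big\{x:\langle u_i,x\rangle-b_i\in\{0,\dots,J-1\}\big\}.
\]
\end{lemma}

\begin{proof}
An arbitrarily small perturbation makes the $u_i$ independent, and $\G$ is invariant under affine maps of $\R^d$. So we may assume that the set is $\bigcup_i\{x:x_i\in\{0,\dots,J-1\}\}$. Index the first $m$ coordinates by $\Z/m\Z$. The latent variables are $z\in\R^{d-m}$ and a point $w$ of the hyperplane $\sum_iw_i=1$ in $\R^m$, which makes $k$ variables in all. Let $q(y)=y(y-1)\cdots(y-r+1)$, and define
\[
\Gamma(w)=\sum_{\{i,i'\}:\,i\ne i'}w_iw_{i'}\,e_{(i+i')/2}\in\R^m,\qquad F=\big(\Gamma(w),q(z_1),\dots,q(z_{d-m})\big),
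\]
where we divide by $2$ in $\Z/m\Z$. Let the first $m$ coordinates of $G_0$ all equal $\sum_lr^{l-1}z_l$, and let the others be zero.

At $w=e_i$ the map $\Gamma$ vanishes, and its derivative in the direction $e_{i'}-e_i$ is $e_{(i+i')/2}$. The map $i'\mapsto(i+i')/2$ permutes the indices other than $i$. Now let $z$ list the base-$r$ digits of an integer $0\le h<J$. At $\sigma=(e_i,z)$ we have $F(\sigma)=0$ and $\im DF(\sigma)=\{x_i=0\}$. So \eqref{eq:limit} contains the hyperplane $x_i=h$.
\end{proof}

\subsection{Two mixing measures}

\begin{lemma}\label{lem:mixflat}
Let $d=k+c$ and $0<\tau\le1$. There is a $(\tau^{-c},(2\tau)^k)$-mixing measure that is always concentrated on a union of at most $(k+1)^c$ flats of dimension $k$.
\end{lemma}

\begin{proof}
Choose $A\in[0,1]^{c\times k}$ and $b\in[0,1)^c$ uniformly and independently. Let $\mu$ be the law of $(y,\ Ay+b\bmod1)$ for uniform $y\in[0,1)^k$. Then $\E\mu=\nu$. Since $Ay+b\in[0,k+1)^c$, the measure lies on $(k+1)^c$ flats.

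Let $X,X'$ be two independent draws from $\mu$, with parameters $y,y'$. The left side of \eqref{eq:mix} equals $\E\langle h(X),h(X')\rangle^2$. Given $y$ and $y'$, the vector $Ay+b\bmod1$ is uniform and independent of $A$, and $A(y'-y)\bmod1$ has density at most $\|y-y'\|_\infty^{-c}$. So on the event $\|y-y'\|_\infty\ge\tau$, the pair $(X,X')$ has density at most $\tau^{-c}$ with respect to $\nu\otimes\nu$. This gives the first term of \eqref{eq:mix}. The complementary event has probability at most $(2\tau)^k$ given $X$, and likewise given $X'$. On it, the bound $\langle h(X),h(X')\rangle^2\le\frac12(\|h(X)\|^4+\|h(X')\|^4)$ gives the second term.
\end{proof}

\begin{lemma}\label{lem:mixtorus}
Let $d\ge2$ and let $L\ge1$ be an integer. There is a $(1,2L^{-d})$-mixing measure that is always concentrated on a set $\{x:\langle u,x\rangle-b\in\{0,\dots,dL-1\}\}$ with $u\ne0$. For this measure, \eqref{eq:cond} holds whenever $8N\le L^{dm/(m+1)}$.
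\end{lemma}

\begin{proof}
Identify $Q$ with $\R^d/\Z^d$. Let $u$ be uniform among the primitive vectors in $\{1,\dots,L\}^d$. There are at least $L^d(1-\sum_{p\text{ prime}}p^{-2})\ge L^d/2$ of them. Let $\mu$ be Haar measure on the subgroup $\langle u,x\rangle\equiv0\pmod1$, shifted by a uniform point of the torus. Then $\E\mu=\nu$. The support has the stated form with $b\in[0,1)$, because $0\le\langle u,x\rangle<dL$ on $Q$.

Averaging over the subgroup keeps exactly the Fourier coefficients in $\Z u$. A nonzero frequency lies in $\Z u$ for at most one of our vectors $u$. So every bounded Borel $g$ satisfies
\[
\E\Big(\int g\,d\mu\Big)^2=\sum_{\xi\in\Z^d}|\hat g(\xi)|^2\Pr[\xi\in\Z u]\le\Big(\int g\,d\nu\Big)^2+2L^{-d}\int g^2d\nu .
\]
Summing over the entries $g$ of $hh^\top$ proves \eqref{eq:mix}. The left side of \eqref{eq:cond} is at most $N(8NL^{-d})^m=\frac18(8N)^{m+1}L^{-dm}$, which gives the last claim.
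\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal C$ be the set of $G$ such that $\err(G+v)\le1/2$ for almost every $v$. By Fubini's theorem, $\mathcal C$ has full measure. It is therefore dense in $\G$ and approximates the same sets. The conclusion of Proposition~\ref{prop:span} is false for $\mathcal C$, so its hypotheses cannot all hold.

\begin{proof}[Proof of (a)]
Use Lemma~\ref{lem:mixflat} with $\tau=N^{-1/d}$. Then $C+4\lambda N=(1+2^{k+2})N^{c/d}$. Condition \eqref{eq:cond} holds for
\[
m=\lceil(C+4\lambda N)\ln(4N)\rceil\le2^{k+3}N^{c/d}\ln(4N).
\]
The $m$ copies lie on at most $(k+1)^cm$ flats. By Lemma~\ref{lem:flats}, we must have
\[
(k+1)^c\,2^{k+3}N^{c/d}\ln(4N)>\binom{t+k}{k}\ge\frac{r^k}{2^kk!}.
\]
If $N\ge r^{kd/c}$, we are done. Otherwise $\ln(4N)=O_{k,c}(\log r)$, and the claim follows because $d/c=1+k/c$.
\end{proof}

\begin{proof}[Proof of (b)]
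Let $m$ be the largest odd integer that is at most $\sqrt k$, and let $L=\lfloor r^{d-m}/d\rfloor\ge1$. By Lemma~\ref{lem:parallel}, any $m$ copies of the measure in Lemma~\ref{lem:mixtorus} lie on a set that $\G$ approximates. Hence $8N>L^{dm/(m+1)}$. Now $\log_rL\ge d-m-\log_2(2d)=k-O(\sqrt k)$ and $dm/(m+1)=k-O(\sqrt k)$. Therefore $\log_rN\ge k^2-O(k^{3/2})$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $n=\binom{r+k}{k}$, and draw $X_0,\dots,X_n$ independently from $\nu$. Fix $n$ latent points that are unisolvent for degree $r$, and let $G$ send them to $X_1,\dots,X_n$. Then $G$ has a density on $\G$. At most $N$ of the vectors $\phi(X_i)$ lie outside the span of the others. By symmetry, $X_0$ is rejected with probability at most $N/(n+1)$. This probability is at least $1/2$ by assumption.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

\begin{proof}
By restricting to a coordinate subspace, we may assume $d=2k+1$. Let $B$ be the closed ball of radius $\sqrt k$ about the origin of $\R^k$. It contains $[0,1)^k$. Define
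\[
\iota(x)=\big(x,\sqrt{k-\|x\|^2},0,\dots,0\big)\in\R^{2k+1}\qquad(x\in B).
\]
Let $\tilde\phi=\phi\circ\iota$ on $B$ and $\tilde\phi=0$ elsewhere. This is a feature map of size $N$ on $\R^k$.

Suppose that $G\in\G(k-1,t,k)$ is proper and is an injective immersion on $G^{-1}(B)$. Put
\[
f(z,w)=\|G(z)\|^2+w^2-k,\qquad G'(z,w)=\big(G(z),\,w,\,f(z,w),\,f(z,w)z\big).
\]
Then $G':\R^k\to\R^{2k+1}$ is proper and has degree at most $2t+1\le r$. Where $f\ne0$, the point $(z,w)$ is a smooth function of $G'(z,w)$. Where $f=0$, we have $G(z)\in B$, so the coordinates $(G(z),w)$ already give injectivity and an injective differential. Thus $G'$ is a proper smooth embedding.

Its image contains $\iota(\M_G\cap B)$. So if $\tilde\phi$ accepts $x\in B$ for $G$, then $\phi$ accepts $\iota(x)$ for $G'$. Also, almost every $x\in B$ lies outside $\overline{\M_G}$, and then $\iota(x)\notin\overline{\M_{G'}}$. Hence $\err(G)\le1/2$ for the feature map $\tilde\phi$.

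Let $\mathcal C$ consist of the proper maps in $\G(k-1,t,k)$ that are injective immersions on the preimage of the closed ball of radius $\sqrt k+1$. The argument above applies to $G+v$ whenever $G\in\mathcal C$ and $\|v\|\le1$.

Now use the construction of Lemma~\ref{lem:parallel} with $m=1$, degree $t$ and latent dimension $k-1$. Up to a fixed invertible affine map, it is
\[
G_\eps(z)=\Big(\sum_lt^{l-1}z_l,\ \frac{q(z_1)}\eps,\dots,\frac{q(z_{k-1})}\eps\Big),\qquad q(y)=y(y-1)\cdots(y-t+1).
\]
This map is proper. As $\eps\to0$, the preimage of any fixed ball lies in shrinking neighborhoods of the points of $\{0,\dots,t-1\}^{k-1}$. On each neighborhood the last $k-1$ coordinates are an injective immersion, and the first coordinate separates different neighborhoods. So these maps lie in $\mathcal C$ for small $\eps$. Thus $\mathcal C$ approximates any $t^{k-1}$ equally spaced parallel hyperplanes in $\R^k$.

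Apply Proposition~\ref{prop:span} to $\tilde\phi$, with $m=1$ and the measure of Lemma~\ref{lem:mixtorus} in dimension $k$ for $L=\lfloor t^{k-1}/k\rfloor\ge1$. Its conclusion is false for $\mathcal C$, so $8N>L^{k/2}$. This gives $N\ge t^{k^2/2-O(k\log k)}$.
\end{proof}

\end{document}
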